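\documentclass{article}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\Over}{\mathsf{Over}}
\newcommand{\alg}{\texttt{ThreshElim}}

\title{Matching Bounds for Bayesian Best-Arm Identification\\ with Any Number of Arms and Any Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian fixed-budget best-arm identification, the arm means are drawn from a known prior and the learner has $n$ observations to find the largest. Matching prior-dependent bounds on the error at a finite budget have been available only for two Gaussian arms. We determine the optimal error for any number of independent arms and any budget, up to universal constant factors in the budget and in the error. The result covers every one-parameter natural exponential family with a log-concave prior, including Bernoulli rewards with beta priors. For Gaussian arms with arbitrary prior means, prior variances and reward variances, it is an explicit formula. The optimal error has two parts: the chance of a tie too close to resolve, and the chance of overlooking an arm that is better than its prior suggests. We attain it with an elimination algorithm that solves only one-armed stopping problems. With $84n$ observations, its error is at most a universal constant times that of the Bayes-optimal policy with $n$ observations, however small that error is.
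\end{abstract}

\section{Introduction}

In \emph{fixed-budget best-arm identification (BAI)}, a learner pulls $K$ arms $n$ times in total and then names the arm that it believes has the largest mean \citep{audibert10,karnin13}. In the frequentist version of the problem, no algorithm achieves the natural instance-wise error rate on all instances \citep{carpentier16,qin22,degenne23,goldberger26}. The Bayesian version averages the error over a known prior, so the optimal error $\opt(n)$ is a well-defined number. That number is the value of a dynamic program over the joint posterior of all arms, which reveals little about its dependence on the prior, on $K$ or on $n$.

\citet{atsidakou22} sought bounds on this error that hold at every budget and reflect the quality of the prior. They proved an upper bound for a Bayesian elimination algorithm with $K$ Gaussian arms, and a lower bound for $K=2$ that agrees with it up to a logarithmic factor. They left open matching bounds for $K>2$ and the extension to exponential families. \citet{nguyen25} improved the upper bound and allowed unequal prior variances. Both upper bounds are sums over all pairs of arms and can be loose by a power of $K$. For general $K$, \citet{huang26} proved a lower bound that applies to a fixed prior as $n\to\infty$.

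We close the gap for all $K$ and $n$. Suppose that arm $i$ has prior $\mathcal N(\nu_i,\sigma_{0,i}^2)$ and reward variance $\sigma_i^2$. Let $i_*$ be the best arm and $\mu_*$ its mean, and put
\[
z_i=\frac{\mu_*-\nu_i}{\sigma_{0,i}},\qquad d_i=1+|z_i|,\qquad \kappa_i=\frac{\sigma_i}{\sigma_{0,i}} .
\]
With $\Phi$ the standard normal distribution function, define for real $n>0$
\begin{equation}\label{eq:psi}
\Psi(n)=\E\Bigg[\min_{\substack{m_1,\dots,m_K\in\{0,1,2,\dots\}\\ m_1+\dots+m_K\le n}}\ \sum_{i\ne i_*}\Phi(-z_i)\left(\min\Big\{1,\frac{\kappa_i d_i}{\sqrt n}\Big\}+\exp\Big(-\frac{m_i d_i^2}{\kappa_i^2}\Big)\right)\Bigg].
\end{equation}
We prove that
\[
\Psi(Cn)/C\ \le\ \opt(n)\ \le\ C\,\Psi(n/C)
\]
with one constant $C$ for all $K$, all $n$ and all values of the $3K$ parameters.

Our contributions are as follows. First, we introduce an elimination algorithm, \alg, for arbitrary independent continuous priors and arbitrary reward distributions. We bound its error by quantities that involve one arm at a time (Theorem~\ref{thm:upper}). Second, we prove corresponding lower bounds for all policies (Theorem~\ref{thm:lower}). Third, we show that the bounds match up to universal constants for all natural exponential families with log-concave priors (Corollary~\ref{cor:match}). Finally, we evaluate them for Gaussian arms, which gives \eqref{eq:psi}.

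It may be surprising that \eqref{eq:psi} is attainable, because the minimum lies inside the expectation. The allocation is chosen by an oracle that knows $\mu_*$, and the first term charges nothing for dividing the budget among the arms. In the frequentist problem, competing with an oracle allocation costs a factor of order $\log K$ in the budget \citep{carpentier16}. Here it costs a constant. The reason is that a rough search, which overlooks a constant number of good arms on average, already finds a threshold whose distribution is within a constant factor of that of $\mu_*$. The careful search can then be tuned to this threshold.

A related line of work is \emph{budgeted learning} \citep{guha07,guha26}. It uses the relaxation of \citet{whittle88} to approximate the optimal \emph{reward} of the selected arm within a constant factor. We also put a price on pulls to separate the arms. However, a multiplicative bound on the \emph{error} requires every failure, including running out of budget, to be as rare as an error of the optimal policy. \citet{komiyama24} showed that near-ties determine the Bayesian simple regret as $n\to\infty$, and \citet{jang24} studied the Bayesian fixed-confidence problem. Several of our ingredients have classical origins. The minimization in \eqref{eq:psi} is the search problem of \citet{koopman57}. Tests that pay for samples under only one hypothesis go back to work on tests of power one \citep{lerche86}. Rejection levels of order $t/n$ after $t$ pulls follow \citet{lai87}, and descending thresholds resemble the rule of \citet{weitzman79}.

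\section{Problem Setting}

There are $K\ge2$ independent arms. The mean $\mu_i$ of arm $i$ has a known continuous distribution function $F_i$. Given $\mu_i$, the rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ are i.i.d., with a known law that depends on $i$ and $\mu_i$. A policy with budget $n$ makes at most $n$ pulls, adaptively and possibly at random, and recommends an arm $J$. Its \emph{error} is $\Pp(J\ne i_*)$, where the probability includes the draw of the means. The infimum of the error over such policies is $\opt(n)$.

We call the model \emph{log-concave} if two conditions hold for each $i$. The rewards have density $\exp(\eta_i x-\psi_i(\eta_i))$ with respect to a nondegenerate base measure, so that $\mu_i=\psi_i'(\eta_i)$. Also, $\eta_i$ has a log-concave prior density. Since $\psi_i$ is convex, every conjugate prior proportional to $\exp(a\eta-b\psi_i(\eta))$ with $b\ge0$ qualifies. Examples are Bernoulli rewards with any beta prior and Poisson rewards with any gamma prior. The \emph{Gaussian} model is the special case $\mu_i\sim\mathcal N(\nu_i,\sigma_{0,i}^2)$ and $X_{i,t}\sim\mathcal N(\mu_i,\sigma_i^2)$, with positive variances.

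\paragraph{Notation.} We write $\E[Y;A]=\E[Y\one_A]$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\lesssim$ and $\asymp$ hide such constants. Let $M_i=\max_{m\ne i}\mu_m$. The distribution function of $\mu_*$ is $G=\prod_iF_i$. Thus $G(\mu_*)$ is uniform on $[0,1]$, and almost surely $F_i(\mu_*)>0$ for all $i$. Let
\[
p_{i,t}(y)=\Pp(\mu_i>y\mid X_{i,1},\dots,X_{i,t}),\qquad e_{i,t}(y)=\E\min\{p_{i,t}(y),1-p_{i,t}(y)\}.
\]
Then $e_{i,t}(y)$ is the Bayes error of deciding whether $\mu_i>y$ from $t$ pulls. It is nonincreasing in $t$ and at most $F_i(y)$. By independence, for $i\ne j$,
\begin{equation}\label{eq:swap}
\Pp(i_*=j,\ \mu_*\in dy)=F_i(y)\,\Pp(M_i=\mu_j,\ M_i\in dy).
\end{equation}

\section{Threshold Elimination}

\alg{} takes an integer $n\ge1$. It pulls each arm at most $n$ times and makes at most $84n$ pulls in total.

Its building block is a test of one arm against a threshold $y$. A \emph{test} is a stopping time $\tau\in\{0,\dots,n\}$ for the rewards of that arm, and stopping before $n$ eliminates the arm. For a price $\lambda\in(0,1/n]$, let
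\begin{equation}\label{eq:R}
R_i(y,\lambda)=\min_\tau\ \big\{\lambda\,\E[\tau;\mu_i\le y]+\Pp(\tau<n,\ \mu_i>y)\big\}.
\end{equation}
Randomizing $\tau$ does not lower this value. Backward induction gives the advantage of continuing at time $t$:
\begin{equation}\label{eq:gamma}
\Gamma_n=p_{i,n}(y),\qquad \Gamma_t=-\lambda(1-p_{i,t}(y))+\E[\max\{\Gamma_{t+1},0\}\mid X_{i,1},\dots,X_{i,t}].
\end{equation}
The minimum in \eqref{eq:R} is attained by stopping at the first $t<n$ with $\Gamma_t\le0$, and at $n$ if there is none. We add a second stopping condition, which controls the variance of the number of pulls:
\begin{equation}\label{eq:tau}
\tau_i(y,\lambda)=\min\Big(\{n\}\cup\big\{t<n:\ \Gamma_t\le0\ \text{ or }\ p_{i,t}(y)\le\lambda t\,(1-p_{i,t}(y))\big\}\Big).
\end{equation}
All tests of an arm read the same reward sequence from its start, so no observation is discarded.

Let $N_i$ be the current number of pulls of arm $i$. When $N_i$ reaches $n$, the algorithm draws $\mu_i'$ from the posterior of $\mu_i$ and from then on treats it as the true mean. Accordingly, let $q_{i,t}(y)=p_{i,t}(y)$ for $t<n$ and $q_{i,n}(y)=\one\{\mu_i'>y\}$. Arm $i$ is \emph{promising at $y$} if $N_i\ge1$ and $q_{i,N_i}(y)>1/2$.

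The thresholds are simulated from the prior. For each level $\ell\ge1$, independently of everything else, we draw $(j_\ell,y_\ell)$ from the law of $(i_*,\mu_*)$ conditioned on
\begin{equation}\label{eq:level}
2^{-\ell}<G(\mu_*)\le2^{-\ell+1}.
\end{equation}
This event has probability $2^{-\ell}$, and $y_1>y_2>\cdots$.

Algorithm~\ref{alg} has three phases. The first lowers the threshold until some arm is confirmed to lie above it. The second keeps that threshold and lowers the price, to list all arms above it. The third compares the listed arms.

\begin{algorithm}[t]
\caption{\alg: threshold elimination.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1.} If this phase needs more than $55n$ pulls, abort and recommend arm $1$.
\For{$\ell=1,2,\dots$}
\For{$i=1,\dots,K$}
\State Pull arm $i$ until $N_i\ge\tau_i(y_\ell,1/n)$
\State If $\tau_i(y_\ell,1/n)=n$ and $\mu_i'>y_\ell$, set $L\gets\ell$ and go to Phase 2
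\EndFor
\EndFor
\Statex \textbf{Phase 2.} Leave the loop when it would exceed $27n$ pulls, or when no later pass would change anything.
\State Pull arm $j_L$ until $N_{j_L}=n$, and set $\cL\gets\{j_L\}$
\For{pass $k=0,1,\dots$}
\For{$i\notin\cL$}
\State Pull arm $i$ until it is promising at $y_L$ or $N_i\ge\tau_i(y_L,2^{-k}/n)$
\State If arm $i$ is promising at $y_L$, add it to $\cL$
\EndFor
\EndFor
\Statex \textbf{Phase 3.}
\State Let $r\in\{1,2,4,\dots\}$ be the least power of two with $r\ge|\cL|$
\State Pull each $i\in\cL$ until $N_i\ge\lceil n/r\rceil$
\State For each $i\in\cL$, draw $\tilde\mu_i$ from its posterior, taking $\tilde\mu_i=\mu_i'$ if $N_i=n$
\State Recommend $J=\arg\max_{i\in\cL}\tilde\mu_i$
\end{algorithmic}
\end{algorithm}

Every listed arm has already been pulled, so Phase 3 makes at most $|\cL|n/r\le n$ pulls. The total is therefore at most $55n+n+27n+n=84n$. We denote the error of the algorithm by $\err(84n)$.

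\section{Analysis}\label{sec:analysis}

Our bounds involve two quantities. The \emph{tie term} is
\begin{equation}\label{eq:T}
T(t)=\sum_{i}\E\,e_{i,t}(M_i)=\E\sum_{i\ne i_*}\frac{e_{i,t}(\mu_*)}{F_i(\mu_*)},\qquad\text{with average}\qquad \bar T(n)=\frac1n\sum_{t=1}^nT(t),
\end{equation}
where the second equality follows from \eqref{eq:swap}. It adds up the errors of deciding whether arm $i$ is best from $t$ pulls of that arm, when all other means are known. The \emph{search term} is
\begin{equation}\label{eq:S}
S(n)=\E\,s(i_*,\mu_*),\qquad s(j,y)=\sup_{0<\lambda\le1/n}\Big\{\sum_{i\ne j}\frac{R_i(y,\lambda)}{F_i(y)}-2n\lambda\Big\}\ \ge0 .
\end{equation}
This is the Lagrangian form of looking for an arm that beats an incumbent $j$ of value $y$, with $2n$ expected pulls when there is no such arm. The lemmas of this section are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
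There is a universal constant $C$ such that the following hold for all $K\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] In every model, $\err(84n)\le C\,(\bar T(n)+S(n))$.
\item[(b)] In every log-concave model, $\err(84n)\le C\,(T(n)+S(n))$.
\item[(c)] In every Gaussian model, $\err(84n)\le C\,\Psi(n/C)$.
\end{enumerate}
\end{theorem}

\noindent The Gaussian formula \eqref{eq:psi} shows how the two terms behave.

\textbf{Dependence on $n$.} For a fixed prior, the second part of \eqref{eq:psi} decays exponentially in $n$. The first part is eventually of order $n^{-1/2}\sum_i\sigma_i\,\E F_i'(M_i)$. For unit reward variances, this sum is the density at zero of the gap between the top two means, which is the constant in the asymptotic lower bound of \citet{huang26}. At a finite budget, either part can dominate (Corollary~\ref{cor:iid}).

\textbf{Dependence on prior quantities.} The prior of arm $i$ enters in three ways. The weight $\Phi(-z_i)$ is its prior probability of exceeding the level $\mu_*$. The rate $d_i^2/\kappa_i^2=(\sigma_{0,i}+|\mu_*-\nu_i|)^2/\sigma_i^2$ shows that an arm far below $\mu_*$ is cheap to screen. Finally, when such an arm does exceed that level, it does so by only about $\sigma_{0,i}/d_i$. The quantity $\kappa_id_i/\sqrt n$ is the sampling error $\sigma_i/\sqrt n$ divided by this margin. So a large prior gap makes the search easier and the final comparison harder.

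\textbf{Case $\sigma_i\to0$.} The first part vanishes and one pull settles an arm. For an integer $n$, the minimum in \eqref{eq:psi} becomes the total weight of the suboptimal arms outside the $n$ heaviest. The formula thus remains informative when $n<K$.

\subsection{Proof of Theorem~\ref{thm:upper}(a)}

We start with the effect of replacing means by posterior samples.

\begin{lemma}\label{lem:resample}
Let $(U_i,U_i',D_i)$, $i\in[K]$, be independent triples in which $U_i$ and $U_i'$ are i.i.d.\ given $D_i$. Let $y\in[-\infty,\infty)$, and suppose that $y,U_1,\dots,U_K$ are almost surely distinct. Put $b_i(x)=\Pp(U_i>x\mid D_i)$ and $W_i=\max\{y,\max_{m\ne i}U_m\}$. For any $I\subseteq[K]$, the probability that the position of the largest entry of $(y,U_1,\dots,U_K)$ changes when $U_i$ is replaced by $U_i'$ for all $i\in I$ is at most
\[
2\sum_{i\in I}\E\min\{b_i(W_i),1-b_i(W_i)\}.
\]
\end{lemma}

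Draw the first $n$ rewards and the sample $\mu_i'$ of every arm in advance. By Lemma~\ref{lem:resample} with $y=-\infty$,
\begin{equation}\label{eq:ideal}
\Pp\big(\arg\max\nolimits_i\mu_i'\ne i_*\big)\le2T(n)\le2\bar T(n).
\end{equation}
The vector $(\mu_i',X_{i,1},\dots,X_{i,n})$ has the same law as $(\mu_i,X_{i,1},\dots,X_{i,n})$, and the algorithm uses no other rewards. Hence, at the cost \eqref{eq:ideal}, \emph{we may assume that $\mu_i'=\mu_i$, so that the $n$-th pull of an arm reveals its mean.} We assume this in Lemmas~\ref{lem:reach}--\ref{lem:final}.

Next we record the properties of the tests.

\begin{lemma}\label{lem:test}
Let $0<\lambda\le1/n$ and $\tau=\tau_i(y,\lambda)$.
\begin{enumerate}
\item[(a)] $\tau$ is nonincreasing in $y$ and in $\lambda$. If $\tau<n$, then $p_{i,\tau}(y)\le1/2$.
\item[(b)] Both $\Pp(\tau<n,\mu_i>y)$ and $\lambda\E[\tau;\mu_i\le y]$ are at most $R_i(y,\lambda)$. Also, $R_i(y,\lambda)\le\min\{F_i(y),1-F_i(y)\}$.
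\item[(c)] For $1\le t<n$, we have $\Pp(\tau>t,\mu_i\le y)\le e_{i,t}(y)/(\lambda t)$.
\end{enumerate}
\end{lemma}

We measure the difficulty of level $\ell$ by
\[
\varepsilon_\ell=s(j_\ell,y_\ell)+\frac1n\sum_{t=1}^n\sum_{i\ne j_\ell}\frac{e_{i,t}(y_\ell)}{F_i(y_\ell)},\qquad\text{and put}\qquad H=\sum_{\ell\ge1}2^{-\ell}\varepsilon_\ell .
\]
By \eqref{eq:level}--\eqref{eq:S}, we have $\E H=\bar T(n)+S(n)$ and
\begin{equation}\label{eq:price}
\sum_{i\ne j_\ell}\frac{R_i(y_\ell,\lambda)}{F_i(y_\ell)}\le2n\lambda+\varepsilon_\ell\qquad\text{for all }0<\lambda\le1/n .
\end{equation}
Now fix all pairs $(j_\ell,y_\ell)$. Let $\ell_0\le\infty$ be the first level with $\varepsilon_\ell>1$. Let
\[
A_{i,\ell}=\{\tau_i(y_\ell,1/n)<n\}\cup\{\mu_i\le y_\ell\}
\]
be the event that arm $i$ fails at level $\ell$, and let $A_{i,0}$ be the sure event. By Lemma~\ref{lem:test}(a), $A_{i,\ell}\subseteq A_{i,\ell-1}$. We define $L$ as if Phase 1 never aborted, so that $\{L\ge\ell\}=\bigcap_iA_{i,\ell-1}$. Under $\Pp_\ell=\Pp(\cdot\mid L\ge\ell)$, the arms remain independent. Since $A_{i,\ell-1}\supseteq\{\mu_i\le y_\ell\}$,
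\begin{equation}\label{eq:dom}
\Pp_\ell(E)\le\Pp(E)/F_i(y_\ell)\qquad\text{for every event $E$ that depends only on arm $i$.}
\end{equation}

The next lemma is the reason that the algorithm need not know $\mu_*$. Up to a constant factor, Phase 1 reaches a low threshold no more often than $\mu_*$ is that low.

\begin{lemma}\label{lem:reach}
$L$ is almost surely finite. With $C_0=8e^3$, we have $\Pp(L\ge\ell)\le C_02^{-\ell}$ for every finite $\ell\le\ell_0$. In particular, $\Pp(L\ge\ell_0)\le C_0H$.
\end{lemma}

To count the pulls at level $\ell$ and price $\lambda$, write $\tau=\tau_i(y_\ell,\lambda)$ and let
\begin{equation}\label{eq:Z}
Z_{i,\ell}(\lambda)=\one\{\tau>0\}+\sum_{t=1}^{n-1}\one\big\{\tau>t,\text{ and }(\tau<n\text{ or }\mu_i\le y_\ell\text{ or }p_{i,t}(y_\ell)\le1/2)\big\}.
\end{equation}

\begin{lemma}\label{lem:budget}
If $\varepsilon_\ell\le n\lambda\le1$, then $\Pp_\ell\big(\sum_{i\ne j_\ell}Z_{i,\ell}(\lambda)>26n\big)\le\big(\varepsilon_\ell/(n\lambda)\big)^2$.
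\end{lemma}

If Phase 2 runs out of pulls at price $\lambda$, it overlooks about $n\lambda$ arms above the threshold in expectation. The square in Lemma~\ref{lem:budget} makes the sum of these losses over all prices geometric, which gives the next bound.

\begin{lemma}\label{lem:list}
$\Pp\big(L<\ell_0,\text{ and Phase 1 aborts or }i_*\notin\cL\big)\le19C_0H$.
\end{lemma}

Finally, the list has constant expected length, even when we condition on a near-tie.

\begin{lemma}\label{lem:final}
$\Pp\big(L<\ell_0,\text{ Phase 1 does not abort},\ i_*\in\cL,\ J\ne i_*\big)\le24C_0(\bar T(n)+C_0H)$.
\end{lemma}

We add the bounds of Lemmas~\ref{lem:reach}, \ref{lem:list} and \ref{lem:final}, average over the thresholds, and add \eqref{eq:ideal}. This yields
\[
\err(84n)\le(2+24C_0)\,\bar T(n)+(20C_0+24C_0^2)\,\big(\bar T(n)+S(n)\big),
\]
which proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:upper}(b) and (c)}

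With a log-concave prior, the error of a one-armed test cannot decay faster than $1/\sqrt t$ over any range of budgets.

\begin{lemma}\label{lem:slow}
In a log-concave model, $e_{i,t}(y)\le800\sqrt{n/t}\;e_{i,n}(y)$ for all $i$, $y$ and $1\le t\le n$.
\end{lemma}

Hence $\bar T(n)\le1600\,T(n)$, and part (b) follows from part (a). For a Gaussian arm $i$ and a threshold $y$, write
\begin{equation}\label{eq:gnot}
z=\frac{y-\nu_i}{\sigma_{0,i}},\qquad d=1+|z|,\qquad \kappa=\kappa_i,\qquad w=\Phi(-z),\qquad\rho=\min\Big\{1,\frac{\kappa d}{\sqrt n}\Big\}.
\end{equation}

\begin{lemma}\label{lem:gauss}
In a Gaussian model, $e_{i,n}(y)/F_i(y)\asymp w\rho$. Moreover, there is a universal $C_1\ge2$ such that, for all integers $m\ge0$ and all $0<\lambda\le1/n$,
\[
\frac{R_i(y,\lambda)}{F_i(y)}\le C_1\Big(\lambda m+w\rho+w\,e^{-md^2/\kappa^2}\Big).
\]
\end{lemma}

The first claim gives $T(n)\lesssim\Psi(n)$. Now sum the second claim over $i\ne i_*$, using the allocation that attains the minimum in $\Psi(2n/C_1)$. The terms $C_1\lambda m_i$ add up to at most $2n\lambda$, so $S(n)\le C_1\Psi(2n/C_1)$. Since $\Psi$ is nonincreasing, part (c) follows from part (b). \qed

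\section{Lower Bounds}\label{sec:lower}

Both terms are lower bounds on the error of every policy. As in \citet{audibert10}, we compare instances that differ in one arm. Identity \eqref{eq:swap} lets us add these comparisons over all arms without counting any error twice. The omitted proofs of this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] In every model, $\opt(n)\ge\max\{T(n)/2,\ S(n)\}$.
\item[(b)] In every Gaussian model, $\opt(n)\ge c\,\Psi(64n)$, where $c>0$ is universal.
\end{enumerate}
\end{theorem}

Combining the two theorems gives our main result.

\begin{corollary}\label{cor:match}
There is a universal constant $C$ such that, for all $K\ge2$ and $n\ge1$, every log-concave model satisfies
\[
\opt(84n)\le\err(84n)\le C\,\big(T(n)+S(n)\big)\le3C\,\opt(n),
\]
and every Gaussian model satisfies
\[
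\Psi(64n)/C\le\opt(n)\le C\,\Psi(n/C).
\]
In every model, log-concave or not, $\err(84n)\le\frac Cn\sum_{t=1}^n\opt(t)$.
\end{corollary}

\begin{proof}
Only the Gaussian upper bound needs comment. If $n\ge84$, apply Theorem~\ref{thm:upper}(c) with $\lfloor n/84\rfloor$. Otherwise, recommend the best arm of an independent draw from the prior. By Lemma~\ref{lem:resample}, the error is at most $2T(0)\le4\,\E\sum_{i\ne i_*}\Phi(-z_i)$. This is at most $4\Psi(n/84)$, because $n/84<1$ forces all $m_i$ to be zero.
\end{proof}

To compare with earlier bounds, we evaluate the formula in its simplest case.

\begin{corollary}\label{cor:iid}
Suppose that all arms have the same Gaussian prior and the same reward variance, and let $\kappa$ be the common value of $\kappa_i$. For all $\delta$ below a universal constant, the least $n$ with $\opt(n)\le\delta$ is within universal constant factors of
\[
K+\kappa^2\Big(\frac{K\log(1/\delta)}{\log K}+\frac{\log K}{\delta^2}\Big).
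\]
\end{corollary}

In this case, the upper bounds of \citet{atsidakou22} and \citet{nguyen25} fall below $\delta$ only at budgets of order at least $\kappa^2K^5/\delta^2$.

\section{Conclusion}

We have characterized the optimal error of Bayesian fixed-budget BAI with independent log-concave priors, for all numbers of arms and all budgets, up to universal constants. It is the sum of a tie term and a search term. Both are computed from one-armed problems, and an elimination algorithm built from those problems attains their sum.

The result has two limitations. Our constants are large, so it does not identify the best algorithm at practical budgets. Also, both the upper and lower bounds rely on the independence of the arms. We do not have a counterpart of \eqref{eq:psi} for linear or hierarchical models.

\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:upper}

\subsection{General Models}

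\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Make the replacements one at a time. Each intermediate vector has the law of the original one. Replacing $U_i$ changes the position of the maximum only if $U_i$ and $U_i'$ lie on opposite sides of the largest other entry. That entry has the law of $W_i$ and is independent of the $i$-th triple. So this step changes the position with probability at most $2\,\E[b_i(W_i)(1-b_i(W_i))]$. Sum over $i\in I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $p_t=p_{i,t}(y)$.

(a) Since $p_t$ is nonincreasing in $y$, backward induction in \eqref{eq:gamma} shows that $\Gamma_t$ is nonincreasing in $y$ and $\lambda$. Both conditions in \eqref{eq:tau} therefore persist when $y$ or $\lambda$ increases. Continuing until time $n$ shows that $\Gamma_t\ge p_t-\lambda n(1-p_t)\ge2p_t-1$, so the first condition forces $p_t\le1/2$. The second does too, because $\lambda t\le1$.

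(b) Let $\tau^*\ge\tau$ be the optimal test, which uses only the first condition. Then
\[
\lambda\E[\tau;\mu_i\le y]\le\lambda\E[\tau^*;\mu_i\le y]\le R_i(y,\lambda).
\]
On $\{\tau<\tau^*\}$ the second condition holds at time $\tau$, so
\[
\Pp(\tau<\tau^*,\mu_i>y)=\E[p_\tau;\tau<\tau^*]\le\lambda\E[\tau(1-p_\tau)]=\lambda\E[\tau;\mu_i\le y]\le\lambda\E[\tau^*;\mu_i\le y].
\]
Adding $\Pp(\tau^*<n,\mu_i>y)$ shows that $\Pp(\tau<n,\mu_i>y)\le R_i(y,\lambda)$. The constant tests $n$ and $0$ give the last claim.

(c) On $\{\tau>t\}$ we have $\lambda t(1-p_t)\le\min\{p_t,1-p_t\}$. Also, $\Pp(\tau>t,\mu_i\le y)=\E[1-p_t;\tau>t]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
By Lemma~\ref{lem:test}(b), $\Pp(A_{i,\ell})\le F_i(y_\ell)+R_i(y_\ell,1/n)\le2F_i(y_\ell)$. Hence $\Pp(L>\ell)\le2^KG(y_\ell)\to0$. For $\ell<\ell_0$, use the factor $2$ only for arm $j_\ell$, and use \eqref{eq:price} for the others:
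\[
\Pp(L\ge\ell+1)\le2G(y_\ell)\prod_{i\ne j_\ell}\Big(1+\frac{R_i(y_\ell,1/n)}{F_i(y_\ell)}\Big)\le2\cdot2^{-\ell+1}e^{2+\varepsilon_\ell}\le C_02^{-(\ell+1)} .
\]
The bound at level $1$ is trivial. If $\ell_0$ is finite, then $2^{-\ell_0}\le2^{-\ell_0}\varepsilon_{\ell_0}\le H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Write $y=y_\ell$, $Z_i=Z_{i,\ell}(\lambda)$ and $\tau=\tau_i(y,\lambda)$. Let $E_t$ be the event in the $t$-th summand of \eqref{eq:Z}. It is covered by the three events
\[
\{\tau>t,\ \mu_i\le y\},\qquad\{t<\tau<n,\ \mu_i>y\},\qquad\{\tau>t,\ p_{i,t}(y)\le1/2,\ \mu_i>y\}.
\]
The second is no more likely than the first, by conditioning at time $\tau$ and using Lemma~\ref{lem:test}(a). The same holds for the third, by conditioning at time $t$. So \eqref{eq:dom} gives $\Pp_\ell(E_t)\le3\,\Pp(\tau>t\mid\mu_i\le y)$.

The indicator $\one\{\tau>0\}$ is deterministic. By Lemma~\ref{lem:test}(b) and \eqref{eq:price},
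\[
\sum_{i\ne j_\ell}\E_\ell Z_i\le3\sum_{i\ne j_\ell}\E[\tau_i(y,\lambda)\mid\mu_i\le y]\le\frac{3(2n\lambda+\varepsilon_\ell)}\lambda\le9n .
\]
Next, $(\sum_{t\ge1}\one_{E_t})^2\le\sum_{t\ge1}2t\,\one_{E_t}$, so Lemma~\ref{lem:test}(c) gives
\[
\sum_{i\ne j_\ell}\mathrm{Var}_\ell(Z_i)\le\frac6\lambda\sum_{i\ne j_\ell}\sum_{t=1}^{n-1}\frac{e_{i,t}(y)}{F_i(y)}\le\frac{6n\varepsilon_\ell}\lambda .
\]
We use the following consequence of the inequality of \citet{bennett62}. A sum of independent variables in $[0,n]$ with total variance at most $v$ exceeds its mean by $an$ with probability at most $(ev/(an^2))^a$. Take $a=17>6e$ and recall that $\varepsilon_\ell\le n\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Fix $\ell<\ell_0$ and put $\varepsilon=\varepsilon_\ell$. If this is zero, replace it by an arbitrarily small positive number. Let $\lambda_k=2^{-k}/n$, and let $k^*\ge0$ be the largest integer with $2^{-k^*}\ge\varepsilon$. For $i\ne j_\ell$, define
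\[
\Miss_{i,k}=\{\tau_i(y_\ell,\lambda_k)<n,\ \mu_i>y_\ell\},\qquad\Over_{i,k}=\Big\{\sum_{m\ne i,j_\ell}Z_{m,\ell}(\lambda_k)>26n\Big\},
\]
and let
\[
\mathsf{Bad}_\ell=\Big\{\sum_{m\ne j_\ell}Z_{m,\ell}(\lambda_0)>26n\Big\}\cup\bigcup_{i\ne j_\ell}\Big(\Miss_{i,k^*}\cup\bigcup_{k=1}^{k^*}(\Miss_{i,k-1}\cap\Over_{i,k})\Big).
\]
By \eqref{eq:price}, \eqref{eq:dom} and Lemma~\ref{lem:test}(b), we have $\sum_{i\ne j_\ell}\Pp_\ell(\Miss_{i,k})\le3\cdot2^{-k}$ for $k\le k^*$. The events $\Miss_{i,k-1}$ and $\Over_{i,k}$ involve different arms, so they are independent under $\Pp_\ell$. By Lemma~\ref{lem:budget},
\[
\Pp_\ell(\mathsf{Bad}_\ell)\le\varepsilon^2+3\cdot2^{-k^*}+\sum_{k=1}^{k^*}6\cdot2^{-k}(2^k\varepsilon)^2\le\varepsilon+6\varepsilon+12\varepsilon .
\]
Lemma~\ref{lem:reach} now gives $\sum_{\ell<\ell_0}\Pp(L\ge\ell,\ \mathsf{Bad}_\ell)\le19C_0H$. It remains to show that both phases succeed when $L<\ell_0$ and no $\mathsf{Bad}_\ell$ with $\ell\le L$ occurs.

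\emph{Phase 1.} On $A_{i,\ell}$ we have $\tau_i(y_\ell,\lambda_0)=Z_{i,\ell}(\lambda_0)$. Run the phase to its end. The confirmed arm has $n$ pulls. An arm with a smaller index has $Z_{i,L}(\lambda_0)$ pulls. An arm with a larger index has $Z_{i,L-1}(\lambda_0)$ pulls, or none if $L=1$. At each of these two levels, the sum over all arms is at most $26n+n$. The total is at most $55n$, so the phase does not abort. The confirmed arm shows that $\mu_*>y_L$.

\emph{Phase 2.} Take $\ell=L$, and suppose that $i=i_*$ is not listed. Then $i\ne j_L$. In passes $0,\dots,k$, an arm $m$ with $N_m=t$ is pulled only if $t<\tau_m(y_L,\lambda_k)$ and either $t=0$ or $p_{m,t}(y_L)\le1/2$. So it is pulled at most $Z_{m,L}(\lambda_k)\le n$ times.

Consequently, if $\Over_{i,k}$ does not occur, pass $k$ is completed within $27n$ pulls. At the end of that pass, $N_i\ge\tau_i(y_L,\lambda_k)$. Also $N_i<n$, since otherwise arm $i$ would be promising. Thus $\Miss_{i,k}$ occurs whenever $\Over_{i,k}$ does not. We know that $\Over_{i,0}$ does not occur. If $\Over_{i,k}$ first occurs at some $k\le k^*$, then $\Miss_{i,k-1}\cap\Over_{i,k}$ occurs. Otherwise $\Miss_{i,k^*}$ occurs. In either case $\mathsf{Bad}_L$ occurs, a contradiction.
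\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
Let $E_i(t,x)$ be the event that exactly one of $p_{i,t}(x)>1/2$ and $\mu_i>x$ holds. Then $\Pp(E_i(t,x))=e_{i,t}(x)$. Let $W_i=\max\{y_L,M_i\}$ and $t_r=\lceil n/r\rceil$.

\emph{Step 1: reduction to one-armed errors.} Condition on the history $\cF$ after the last pull, in a run that did not abort. The likelihood factorizes over the arms, so the means are independent given $\cF$, and $\mu_{j_L}$ is known. Suppose that $i_*\in\cL$ and $J\ne i_*$. Then replacing $\mu_i$ by $\tilde\mu_i$ for $i\in\cL\setminus\{j_L\}$ changes the position of the maximum of $(y_L,\mu_1,\dots,\mu_K)$.

We apply Lemma~\ref{lem:resample} conditionally on $\cF$, with $b_i(x)=\Pp(\mu_i>x\mid\cF)$. For a listed arm, $p_{i,t_r}(x)$ is $\cF$-measurable, so $\min\{b_i(x),1-b_i(x)\}\le\Pp(E_i(t_r,x)\mid\cF)$. Since $W_i$ and $\mu_i$ are independent given $\cF$,
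\begin{equation}\label{eq:step1}
\Pp(i_*\in\cL,\ J\ne i_*\mid\cF)\le2\sum_{i\ne j_L}\Pp\big(E_i(t_r,W_i)\mid\cF\big).
\end{equation}

\emph{Step 2: the length of the list.} Let $B_{m,\ell}$ be the event that $A_{m,\ell-1}$ occurs and $q_{m,t}(y_\ell)>1/2$ for some $t$ with $\tau_m(y_{\ell-1},1/n)\le t\le n$. For $\ell=1$, the lower limit is $0$. Then
\[
|\cL|\le V:=1+\sum_m\one\{B_{m,L}\}.
\]
The event $A_{m,\ell-1}$ is determined by the time of the lower limit. Conditioning at the first such $t$ therefore gives
\[
\Pp(B_{m,\ell})\le2\,\Pp(A_{m,\ell-1},\ \mu_m>y_\ell)=2\big(\Pp(A_{m,\ell-1})-F_m(y_\ell)\big).
\]
For $x_m\ge1$ we have $\sum_m(x_m-1)\le\prod_mx_m-1$. With Lemma~\ref{lem:reach} and \eqref{eq:level}, this shows that for $\ell<\ell_0$,
\begin{equation}\label{eq:step2}
\sum_m\frac{\Pp(B_{m,\ell})}{F_m(y_\ell)}\le2\Big(\frac{\Pp(L\ge\ell)}{G(y_\ell)}-1\Big)\le2C_0-2 .
\end{equation}

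Fix $i$. Let $a$ be the smallest index for which $A_{a,L}$ does not occur. Let $a'$ be the arm attaining $M_i$ if $M_i>y_L$, and let $a'=i$ otherwise. Let $\cG_i$ be generated by $L$, $a$, $a'$, and the means and rewards of arms $i$, $a$ and $a'$. Then $W_i$ and every event $E_i(t,W_i)$ are $\cG_i$-measurable.

Given $\cG_i$ with $L=\ell$, the remaining arms are independent. Arm $m$ is conditioned on $\{\mu_m\le W_i\}$, and also on $A_{m,\ell}$ if $m<a$ or on $A_{m,\ell-1}$ if $m>a$. Each of these events contains $\{\mu_m\le y_\ell\}$, so $\Pp(B_{m,\ell}\mid\cG_i)\le\Pp(B_{m,\ell})/F_m(y_\ell)$. By \eqref{eq:step2},
\[
\E[V\mid\cG_i]\le1+3+(2C_0-2)\le3C_0\qquad\text{on }\{L<\ell_0\}.
\]

\emph{Step 3: summation.} Phase 3 uses the value $r$ only if $V>r/2$. By Markov's inequality, this has probability at most $6C_0/r$ given $\cG_i$. So by \eqref{eq:step1}, the probability in the lemma is at most
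\[
\sum_{r=1,2,4,\dots}\frac{12C_0}r\sum_i\Pp\big(L<\ell_0,\ i\ne j_L,\ E_i(t_r,W_i)\big).
\]
Now $W_i$ equals $M_i$ or $y_L$. By Lemma~\ref{lem:reach} and \eqref{eq:dom}, the inner sum is at most $g(t_r)$, where
\[
g(t)=T(t)+C_0\sum_\ell2^{-\ell}\sum_{i\ne j_\ell}\frac{e_{i,t}(y_\ell)}{F_i(y_\ell)} .
\]
Since $g$ is nonincreasing,
\[
\sum_{r=1,2,4,\dots}\frac{g(t_r)}r\le2\int_0^1g(\lceil nu\rceil)\,du=\frac2n\sum_{t=1}^ng(t)\le2\big(\bar T(n)+C_0H\big).\qedhere
\]
\end{proof}

\subsection{Log-Concave and Gaussian Models}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Drop the index $i$, write $e_t=e_{i,t}(y)$, and assume that $e_t>0$. Then $y=\psi'(x)$ for some $x$ in the interior of the support of the prior density $g$ of $\eta$.

For an integrable log-concave function $h$ that is positive near $x$, let
\[
\omega(h)=\sup\big\{u:\ \min\{h(x+u),h(x-u)\}\ge h(x)/e\big\},\qquad I(h)=\min\Big\{\int_{-\infty}^xh,\ \int_x^\infty h\Big\}.
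\]
For $0<u<\omega(h)$, log-concavity gives $h(x\pm u)\le h(x)^2/h(x\mp u)\le e\,h(x)$. On one of the two sides, it also gives $h(x\pm u)\le h(x)e^{-u/\omega(h)}$ for all $u>\omega(h)$. Hence $I(h)\le4h(x)\omega(h)$.

Let $\Lambda_t(\eta)$ be the likelihood ratio of $\eta$ against $x$ for $t$ rewards. It is log-concave in $\eta$, and $\Lambda_t(x)=1$. With $\E_x$ the expectation under the parameter $x$, Bayes' rule gives
\begin{equation}\label{eq:eup}
e_t=\E_x\,I(g\Lambda_t)\le4g(x)\,\E_x\,\omega(g\Lambda_t).
\end{equation}
For independent rewards $X$ and $X'$, put
\[
\chi(u)=\E_x\cosh(u(X-X'))-1=e^{\psi(x+u)+\psi(x-u)-2\psi(x)}-1 .
\]
The power series of $\cosh$ shows that $\chi(u)/u^2$ is nondecreasing for $u>0$. Whatever the rewards are, $\Lambda_t(x+u)\Lambda_t(x-u)=(1+\chi(u))^{-t}$. We claim that, for $u>0$,
\begin{align}
u<\omega(g\Lambda_t)\quad&\Longrightarrow\quad(1+\chi(u))^t\le e^2,\label{eq:f1}\\
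u<\omega(g)\ \text{ and }\ (1+\chi(u))^n\le e\quad&\Longrightarrow\quad e_n\ge\frac{u\,g(x)}{8e^2}.\label{eq:f2}
\end{align}
For \eqref{eq:f1}, multiply the two inequalities in the definition of $\omega(g\Lambda_t)$ and use $g(x+u)g(x-u)\le g(x)^2$. For \eqref{eq:f2}, Markov's inequality shows that both values $\Lambda_n(x\pm u)$ are at most $4$ with probability at least $1/2$ under $x$. Their product is at least $1/e$, so both are then at least $1/(4e)$. On this event, log-concavity gives $g\Lambda_n\ge g(x)/(4e^2)$ on $[x-u,x+u]$. This proves \eqref{eq:f2}.

Let $u_0=e_t/(5g(x))$. Since $e_t\le e_0\le4g(x)\omega(g)$, we have $u_0<\omega(g)$. By \eqref{eq:eup}, $u_0<\omega(g\Lambda_t)$ for some rewards, so \eqref{eq:f1} gives $t\chi(u_0)\le e^2-1<7$. Then $u=u_0\sqrt{t/(7n)}$ satisfies $n\chi(u)\le1$. By \eqref{eq:f2}, $e_n\ge e_t\sqrt{t/n}/(40\sqrt7e^2)$, and $40\sqrt7e^2<800$.
\end{proof}

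\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Rescale so that $\mu\sim\mathcal N(0,1)$, the threshold is $z$, and the reward variance is $\kappa^2$. Let $\phi=\Phi'$. The standard bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
\phi(z)/d\asymp\min\{\Phi(z),\Phi(-z)\}\asymp w\,\Phi(z).
\end{equation}
Apply the previous proof with $\mu$ as the natural parameter of $X/\kappa^2$. Then $1+\chi(u)=e^{u^2/\kappa^2}$ and $\omega(g)=\sqrt{z^2+2}-|z|\asymp1/d$. Equations \eqref{eq:eup}--\eqref{eq:f2} and $e_n\le e_0$ give
\[
e_n\asymp\phi(z)\min\{1/d,\ \kappa/\sqrt n\}\asymp w\rho\,\Phi(z),
\]
which is the first claim.

For the second claim, let $k=md^2/\kappa^2$. If $\rho=1$ or $k<1$, use $R\le\min\{\Phi(z),\Phi(-z)\}\le2w\Phi(z)$. So assume that $\rho<1$ and $k\ge1$. Then $m\ge1$, $\kappa^2\le md^2$, and $t_0:=\lceil\kappa^2d^2\rceil=\lceil n\rho^2\rceil\le n$. Let $\tau$ be the first time $t<n$ at which one of the following holds, or $n$ if there is none:
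\begin{enumerate}
\item[(i)] $z\ge2$ and $\sum_{s\le t}(X_s-z/2)\le-\kappa^2k/z$;
\item[(ii)] $t\in\{t_0,2t_0,4t_0,\dots\}$ and $p_t\le t/(2n)$, where $p_t$ is the posterior probability that $\mu>z$.
\end{enumerate}
We bound the objective in \eqref{eq:R} for this test.

\emph{Errors from (i).} If $\mu>z\ge2$, then $\exp(-z\kappa^{-2}\sum_{s\le t}(X_s-z/2))$ is a supermartingale. By the maximal inequality, (i) ever holds with probability at most $e^{-k}$. So it contributes at most $we^{-k}\le2we^{-k}\Phi(z)$.

\emph{Pulls up to $t_0$.} If $z<2$, then $w\asymp1$, and these pulls contribute at most
\[
\lambda t_0\Phi(z)\le(\rho^2+\lambda)\Phi(z)\lesssim(w\rho+\lambda m)\Phi(z).
\]
Now let $z\ge2$, so that $d\le3z/2$ and $\kappa^2k/z\le9mz/4$. If $\mu\le z/4$ and $t\ge18m$, then $\tau>t$ requires the sum in (i) to exceed its mean by $tz/8$. This has probability at most $\exp(-tz^2/(128\kappa^2))$. Therefore
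\[
\E\min\{\tau,t_0\}\le18m+\frac{128\kappa^2}{z^2}+t_0\,\Phi(-z/4)\le306m+(md^4+1)\,\Phi(-z/4)\lesssim m .
\]
Since $\Phi(z)\ge1/2$, these pulls contribute $\lesssim\lambda m\,\Phi(z)$.

\emph{Errors from (ii) and later pulls.} Let $t\ge t_0$. The posterior variance $v=\kappa^2/(\kappa^2+t)$ satisfies $v\le1/2$ and $|z|\sqrt v\le1$. The posterior mean $\bar\mu$ has law $\mathcal N(0,1-v)$, and $p_t=\Phi(-\zeta)$ with $\zeta=(z-\bar\mu)/\sqrt v$. The density of $\zeta$ at $u$ is
\[
\sqrt{\frac v{1-v}}\ \phi\Big(\frac{z-u\sqrt v}{\sqrt{1-v}}\Big)\le\sqrt{2v}\ \phi(z-u\sqrt v)\le\sqrt{2v}\ \phi(z)\,e^{|u|}.
\]
Integrating $\Phi(-|u|)^{1/4}$ against this bound gives
\[
\beta_t:=\E\big[\min\{p_t,1-p_t\}^{1/4}\big]\lesssim\phi(z)\kappa/\sqrt t .
\]
Consider a time $t<n$ at which (ii) is checked. The probability of a wrong elimination by (ii) at that time is at most $\E[p_t;\,p_t\le t/(2n)]\le(t/n)^{3/4}\beta_t$. The next $t$ pulls contribute at most
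\[
\lambda t\,\E[1-p_t;\ p_t>t/(2n)]\le\frac tn\Big(\frac{2n}t\Big)^{1/4}\beta_t .
\]
Both bounds are $\lesssim(t/n)^{1/4}\phi(z)\kappa/\sqrt n$. The check times double, so their total is $\lesssim\phi(z)\kappa/\sqrt n$. By \eqref{eq:mills}, this is $\asymp w\rho\,\Phi(z)$.

Adding the three contributions and dividing by $\Phi(z)$ completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a policy with budget $n$ and error $\delta$. Let $N_i$ be its final number of pulls of arm $i$.

(a) Given all other arms and the randomness of the policy, $\one\{J=i\}$ is a guess of $\one\{\mu_i>M_i\}$ based on at most $n$ rewards of arm $i$. Hence
\[
T(n)\le\sum_i\Pp\big(\one\{J=i\}\ne\one\{i_*=i\}\big)=2\delta .
\]

Next, fix $(j,y)$ with $G(y)>0$. For each $i\ne j$ we build a randomized test $\tau_i$. Run the policy on the real arm $i$ and on simulated other arms. In the simulation, $\mu_j=y$, and the other means are drawn from their priors conditioned to be at most $y$. Set $\tau_i=N_i$ if $J\ne i$, and $\tau_i=n$ if $J=i$.

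Given $\mu_i\le y$, this experiment has the law of the original one given $i_*=j$ and $\mu_*=y$. This law is the same for every $i$, so
\begin{equation}\label{eq:lb1}
\sum_{i\ne j}\E[\tau_i\mid\mu_i\le y]\le\E\Big[\sum_{i\ne j}\big(N_i+n\one\{J=i\}\big)\ \Big|\ i_*=j,\ \mu_*=y\Big]\le2n .
\end{equation}
Without conditioning on $\mu_i$, the experiment has the law of the original one given $M_i=\mu_j=y$. Thus
\[
\alpha_i(j,y):=\Pp(\tau_i<n,\ \mu_i>y)\le\Pp(i_*=i,\ J\ne i\mid M_i=\mu_j=y).
\]
By \eqref{eq:swap},
\begin{equation}\label{eq:lb2}
\E\sum_{i\ne i_*}\frac{\alpha_i(i_*,\mu_*)}{F_i(\mu_*)}\le\sum_i\Pp(i_*=i,\ J\ne i)=\delta .
\end{equation}
Using these tests in \eqref{eq:R} and applying \eqref{eq:lb1}, we get $s(j,y)\le\sum_{i\ne j}\alpha_i(j,y)/F_i(y)$. Hence $S(n)\le\delta$.

(b) Keep the same tests. Let $m_i$ be the least nonnegative integer with $\Pp(\tau_i\le m_i\mid\mu_i\le y)\ge1/2$. By Markov's inequality and \eqref{eq:lb1}, $\sum_{i\ne j}m_i\le4n$. In the notation \eqref{eq:gnot}, we claim that
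\begin{equation}\label{eq:lb3}
w\exp(-16m_id^2/\kappa^2)\le22\,\alpha_i(j,y)+w\rho .
\end{equation}
If $m_i=n$, this follows from $e^{-16a^2}\le\min\{1,1/a\}$ with $a=d\sqrt n/\kappa$, since $d\ge1$.

Suppose that $m_i<n$, and rescale so that $\mu_i\sim\mathcal N(0,1)$. We have
\[
\Pp(\mu_i<z-2d\mid\mu_i\le z)\le2\Phi(-2)<1/4 .
\]
For $z\ge0$ this holds because $z-2d\le-2$. For $z<0$ it follows from the log-concavity of $\Phi$. By symmetry, $\Pp(\mu_i>z+2d\mid\mu_i>z)<1/4$.

Let $P_u$ be the law of the experiment when $\mu_i=u$, and let $E=\{\tau_i\le m_i\}$. By the choice of $m_i$, some $u\in[z-2d,z]$ has $P_u(E)\ge1/4$. The event $E$ depends only on the first $m_i$ rewards and on independent randomness. For $v\in(z,z+2d]$, the Cauchy--Schwarz inequality applied to the likelihood ratio gives
\[
\frac1{16}\le P_u(E)^2\le P_v(E)\exp\Big(\frac{m_i(u-v)^2}{\kappa^2}\Big)\le P_v(E)\exp\Big(\frac{16m_id^2}{\kappa^2}\Big).
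\]
These values of $v$ have prior probability at least $3w/4$. Hence $\alpha_i(j,y)\ge\frac3{64}w\exp(-16m_id^2/\kappa^2)$, which proves \eqref{eq:lb3}.

The allocation $(16m_i)_{i\ne j}$ is feasible in $\Psi(64n)$. Sum \eqref{eq:lb3} over $i\ne j$ and average over $(j,y)=(i_*,\mu_*)$. By \eqref{eq:lb2}, the first claim of Lemma~\ref{lem:gauss} and part (a), we obtain $\Psi(64n)\le22\delta+C\,T(n)\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Every $z_i$ equals the maximum $Z$ of $K$ standard normal variables. Put $d=1+|Z|$ and $U=(K-1)\Phi(-Z)$. Note that $\Phi(-Z)$ is the minimum of $K$ uniform variables.

The event $1/(4K)\le\Phi(-Z)\le1/(2K)$ has probability at least $c$. On it, $U\asymp1$ and $d^2\asymp\log K$. By convexity, the average of $\exp(-m_id^2/\kappa^2)$ over $i\ne i_*$ is at least $\exp(-nd^2/((K-1)\kappa^2))$. This average is also at least $1/2$ if $n\le(K-1)/2$, because then at least half of the $m_i$ vanish. Therefore
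\[
\Psi(n)\gtrsim\min\Big\{1,\kappa\sqrt{\frac{\log K}n}\Big\}+\exp\Big(-\frac{Cn\log K}{K\kappa^2}\Big)+\one\Big\{n\le\frac{K-1}2\Big\}.
\]

For $n\ge K$, take $m_i=\lfloor n/K\rfloor\ge n/(2K)$. We have $\E U^2\le2$ and $\E d^2\lesssim\log K$. Also,
\[
\Pp\big(Z\le\tfrac12\sqrt{\log K}\big)\le\exp\big(-K\Phi(-\tfrac12\sqrt{\log K})\big)\lesssim e^{-2\sqrt K}.
\]
By the Cauchy--Schwarz inequality,
\[
\Psi(n)\lesssim\kappa\sqrt{\frac{\log K}n}+\exp\Big(-\frac{n\log K}{8K\kappa^2}\Big)+e^{-\sqrt K}\exp\Big(-\frac n{2K\kappa^2}\Big).
\]
The last term is at most $e^{-\sqrt K}\kappa\sqrt{K/n}\le\kappa/\sqrt n$. Insert the two bounds into Corollary~\ref{cor:match} and solve for $n$.
\end{proof}

\end{document}
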